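# A Short Proof of the Convergence Bound for Staleness-Adaptive Asynchronous SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asynchronous Stochastic Gradient Descent (SGD) applies gradients computed at outdated states, and may scale each step according to the age, or staleness, of its gradient. Bäckström, Papatriantafilou and Tsigas bounded the number of such steps needed on a strongly convex target, for an arbitrary step size function and unbounded staleness. We give a short proof of their bound, with the same constants. The idea is to replace the current state by its conditional mean given the outdated one. The effect of staleness then reduces to a three-term identity in an inner product space. The proof also covers independent staleness values, for which a step of the original argument fails.

## I. Introduction

When several workers run SGD on a shared state without waiting for each other, the state moves while each gradient is being computed. A convergence analysis has to show that an outdated gradient still gives progress on average.

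**Motivation and summary of state-of-the-art.** The main convergence result of Bäckström, Papatriantafilou and Tsigas [1, Theorem 6] allows the step size $\alpha$ to be any function of the staleness $\tau$. Its bound depends on the two only through $\mathbf E[\alpha]$, $\mathbf E[\alpha^2]$ and $\mathbf E[\tau\alpha]$. The proof in [1] is the simplest earlier one that we know.

**Challenges.** Comparing the outdated gradient with the gradient at the current state produces three dependent factors: the current error, an earlier step size, and an earlier gradient norm. To separate them, [1] carries a recursion through four conditionings: on the past, on the gradient process, on the current state, and on the last staleness. It also treats each step size as mean-independent of a state which that step helped to produce.

**Contributions.** We project the current state onto what the worker saw, so this product does not arise.

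- We prove the bound of [1] in three displayed estimates. We fix one staleness value and take one projection, and need no filtration, Lyapunov function or auxiliary lemma.
- We recover the bounds of [1] for constant and for non-increasing step sizes.
- For independent staleness values, the same proof needs only bounded variance in place of bounded gradients.

Section II fixes the model and Section III states the results. Section IV comments on the step size identities of [1], which we do not use. Related work and conclusions follow, and the proofs for Section III are in the appendix.

## II. Preliminaries

### A. Stochastic Gradient Descent

The target $f:\mathbb R^d\to\mathbb R$ is differentiable, with minimizer $x^*$. It is accessed through i.i.d. samples $F_0,F_1,\dots$ satisfying $\mathbf E[\nabla F_t(x)]=\nabla f(x)$ for every $x$.

### B. System Model and Asynchronous SGD

Fix $x_0$ and put $x_s=x_0$ for $s<0$. Update $t$ has staleness $\tau_t\in\{0,1,\dots\}$ and is computed from the *view* $v_t=x_{t-\tau_t}$:

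$$x_{t+1}=x_t-\alpha_tg_t,\qquad \alpha_t=\alpha(\tau_t)\ge0,\qquad g_t=\nabla F_t(v_t).\tag{1}$$

As in [1], the $\tau_t$ share one distribution and need not be bounded or independent, and the samples are independent of the staleness process. We say that $v_t$ *misses* update $s\ge0$ if $t-\tau_t\le s<t$. We write

$$r_t^2=\mathbf E\big[\|x_t-x^*\|^2\big],\qquad \bar\tau=\mathbf E[\tau].$$

## III. Convex convergence analysis

**Assumption 1.** There are constants $c,L,M>0$ such that, for all $x,y$ and $0\le s\le t$,

$$(x-y)^T\big(\nabla f(x)-\nabla f(y)\big)\ge c\|x-y\|^2,\tag{2}$$

$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|,\tag{3}$$

$$\mathbf E\big[\|g_s\|^2\mid\tau_s,\tau_t\big]\le M^2.\tag{4}$$

This is weaker than Assumption 1 of [1]. The Lipschitz condition there gives (3) by Jensen's inequality. The bound $\mathbf E\|\nabla F(x)\|^2\le M^2$ there gives (4), since $F_s$ is independent of $(v_s,\tau_s,\tau_t)$. Imposed on all of $\mathbb R^d$, that bound would contradict (2), as noted in [6]. We therefore ask for it only along the execution.

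Assumption 2 of [1] says, in words, that the staleness process is mean-independent of the future of the algorithm, including later delays and gradients. We use it in the following precise form.

**Assumption 2 (non-anticipativity).** For $0\le s\le t$,

$$\mathbf E\big[\|x_s-x^*\|^2\mid\tau_t\big]=r_s^2,\tag{5}$$

$$\mathbf E\big[\alpha_s\mid\tau_t,\nabla f(v_t)\big]=\mathbf E[\alpha]\quad\text{whenever $v_t$ misses update $s$.}\tag{6}$$

Independent staleness values satisfy both conditions, because $x_s$ depends only on the staleness values and samples with index below $s$.

The proof in [1] invokes non-anticipativity through (5) with $s=t$ and, in place of (6), through

$$\mathbf E[\alpha_s\mid\tau_t,x_t]=\mathbf E[\alpha].\tag{7}$$

The theorem below also holds under that reading (Remark 1 in the appendix), so no generality is lost. We prefer (6) because (7) can fail even for independent staleness values. With exact gradients and $x_0\ne x^*$, the state $x_1$ determines $\alpha_0$.

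Some such reading is necessary. The one instance displayed in Assumption 2 of [1], $\mathbf E[\tau_s\mid\tau_t]=\bar\tau$ for $s<t$, is not enough by itself (Remark 2).

**Theorem 1** ([1, Theorem 6])**.** *Let Assumptions 1 and 2 hold, let $0<\epsilon<\|x_0-x^*\|^2$, and suppose that*

$$\delta:=2\big(c-LM\epsilon^{-1/2}\,\mathbf E[\tau\alpha]\big)\mathbf E[\alpha]-\epsilon^{-1}M^2\,\mathbf E[\alpha^2]>0,\tag{8}$$

*the three expectations being finite. Then $\mathbf E[\|x_T-x^*\|^2]<\epsilon$ for some*

$$T\le\Big\lceil\delta^{-1}\ln\big(\|x_0-x^*\|^2\epsilon^{-1}\big)\Big\rceil.\tag{9}$$

The positivity of $\delta$ and of the logarithm, and the rounding to an integer, are implicit in [1].

The idea of the proof is as follows. In an expected inner product with $\nabla f(v_t)$, the state $x_t$ may be replaced by its conditional mean $y$ given the view. In root mean square, $y$ is at distance at most $r_t$ from $x^*$. As long as the errors have been decreasing, the view is at distance at least $r_t$. Some point between the two is therefore at distance exactly $r_t$, and we apply strong convexity there.

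The first two corollaries are Corollaries 3 and 4 of [1]. In both, $\bar\tau<\infty$ and $B=\epsilon^{-1}M(M+2L\sqrt\epsilon\,\bar\tau)$.

**Corollary 1.** *For the constant step size $\alpha=\theta c/B$ with $0<\theta<2$, the bound (9) holds with $\delta=\theta(2-\theta)c^2/B$.*

**Corollary 2.** *If $\alpha(\cdot)$ is non-increasing, then (9) holds with $2c\,\mathbf E[\alpha]-B\,\mathbf E[\alpha^2]$ in place of $\delta$, provided this number is positive.*

The next corollary gives a standard setting in which no bound on the gradients has to be assumed.

**Corollary 3.** *Assume (2) and (3). Let the $\tau_t$ be independent, and let $\mathbf E\|\nabla F_t(x)-\nabla f(x)\|^2\le\sigma^2$ for all $x$. Then Theorem 1 holds without assuming (4), with $M^2=\sigma^2+L^2\|x_0-x^*\|^2$.*

## IV. On the step size identities

Theorems 3–5 of [1] concern the expected update and not convergence. They can be read off from the weights $w_j=\mathbf P[\tau=j]\,\alpha(j)$. For independent staleness values and $\mathbf E[\alpha]<\infty$, (1) gives

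$$\mathbf E[x_{t+1}-x_t]=-\sum_{j\ge0}w_j\,\mathbf E[\nabla f(x_{t-j})].$$

If $w_j=\eta\mu^j$ with $0<\mu<1$, splitting off the term $j=0$ gives, for $t\ge1$,

$$\mathbf E[x_{t+1}-x_t]=\mu\,\mathbf E[x_t-x_{t-1}]-\eta\,\mathbf E[\nabla f(x_t)].$$

Hence $\alpha(j)=\eta\mu^j/\mathbf P[\tau=j]$ induces momentum $\mu$ under every staleness distribution with full support. This is the computation of [13], with weights in place of probabilities. In the notation of [1], with $\Sigma=\sum_j(w_j-w_{j+1})\nabla f(x_{t-j-1})$:

- In Theorem 4 the weights are constant, so $\Sigma=0$, as claimed.
- In Theorem 3 the weights have ratio $(1-p)/C$. This ratio is the momentum, and the stated value $2-(1-p)/C$ comes from a sign error.
- In Theorem 5 the weights satisfy $w_j-w_{j+1}=Ke^{-\lambda}\mathbf P[\tau=j]$. At $t=1$ this gives $\Sigma=Ke^{-\lambda}\nabla f(x_0)$, whereas the claimed value is $K\mathbf E[x_1-x_0]=-K\mathbf E[\alpha]\nabla f(x_0)$. That statement therefore fails as written, and the step size above gives the intended tuning.

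## V. Related work

Theorem 1 and Corollaries 1 and 2 are due to [1]. We retain three standard steps of that proof: expanding the squared error, writing $x_t-v_t$ as a sum of missed updates, and turning the recursion into a contraction while $r_t^2\ge\epsilon$. Our contribution is the treatment of the cross term by a projection and an intermediate point, which we have not seen elsewhere. The authors of [1] continue the study of adaptive step sizes in [2], and see also the thesis [3]. We have not examined the proofs in those two works.

For a constant step size, De Sa et al. [4] had already used the step size of Corollary 1, with $\theta<1$. They bound a failure probability by a supermartingale with correction terms for past updates. Hannah and Yin [7] handle unbounded delays by Lyapunov functions of a similar kind.

Several of our ingredients have precedents. The perturbed iterate analysis of Mania et al. [5] also moves the use of strong convexity away from the current state. It applies it at the view, and returning to the current state costs a factor of two and a quadratic error term. The intermediate point avoids both losses. Conditioning on a lagged iterate is familiar from stochastic approximation with Markovian noise [11]. Adibi et al. [12] control delayed iterates by induction, as we do in Corollary 3.

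Later work obtains sharper rates for particular step size rules, in terms of the number of workers [8] or the average delay [9], [10]. Those results concern different settings and do not state (9) for a general $\alpha(\cdot)$.

## VI. Conclusions and Future Work

The bound of [1] follows from one projection and one intermediate point, with no loss in the constants. Non-anticipativity remains an idealization, since in a system with a fixed set of workers the staleness values constrain one another. It would be useful to know how $\delta$ changes when (5) and (6) hold only approximately.

## Appendix

***Proof of Theorem 1.*** Translate so that $x^*=0$, and put $a=\mathbf E[\alpha]$. It suffices to show that

$$r_0\ge\dots\ge r_t\ge\sqrt\epsilon\quad\Longrightarrow\quad r_{t+1}^2\le(1-\delta)\,r_t^2.\tag{10}$$

Indeed, let $N\ge1$ be the right side of (9). If $r_t^2\ge\epsilon$ for all $t<N$, then induction and $1-\delta<e^{-\delta}$ give $r_N^2<e^{-\delta N}r_0^2\le\epsilon$.

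To prove (10), write $\mathbf E_j$ for expectation given $\tau_t=j$. Let $\langle X,Y\rangle=\mathbf E_j[X^TY]$, with norm $|X|$. Put

$$r=r_t,\qquad v=x_{t-j},\qquad y=\mathbf E_j[x_t\mid v].$$

Since $\nabla f$ is injective by (2), condition (6) says that $\mathbf E_j[\alpha_s\mid v]=a$ for each missed update $s$. Cauchy–Schwarz and (4) then give

$$\Big|\,\mathbf E_j\big[\alpha_s\|g_s\|\mid v\big]\Big|^2\le\mathbf E_j\Big[\mathbf E_j[\alpha_s\mid v]\;\mathbf E_j\big[\alpha_s\|g_s\|^2\mid v\big]\Big]=a\,\mathbf E_j\big[\alpha_s\|g_s\|^2\big]\le a^2M^2.\tag{11}$$

As $v-x_t$ is the sum of at most $j$ missed updates $\alpha_sg_s$, we get $|y-v|\le jaM$.

By Jensen's inequality and (5), $|y|\le|x_t|=r\le r_{t-j}=|v|$. So some $z=y+\kappa(v-y)$, with a constant $\kappa\in[0,1]$, has $|z|=r$. Unbiasedness and the definition of $y$ give $\langle x_t,g_t\rangle=\langle x_t,\nabla f(v)\rangle=\langle y,\nabla f(v)\rangle$. Hence, by (2), (3) and $\nabla f(0)=0$,

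$$\begin{aligned}\langle x_t,g_t\rangle&=\langle z,\nabla f(z)\rangle+\langle y-z,\nabla f(z)\rangle+\langle y,\nabla f(v)-\nabla f(z)\rangle\\&\ge cr^2-Lr\big(|y-z|+|z-v|\big)\\&=cr^2-Lr\,|y-v|\;\ge\;cr^2-LMajr.\end{aligned}\tag{12}$$

Now square (1), use (12) and $|g_t|\le M$, and average over $j$:

$$r_{t+1}^2\le r^2-2ca\,r^2+2LMa\,\mathbf E[\tau\alpha]\,r+M^2\,\mathbf E[\alpha^2].\tag{13}$$

Since $r\le\epsilon^{-1/2}r^2$ and $1\le\epsilon^{-1}r^2$, the right side is at most $(1-\delta)r^2$. ∎

***Proof of Corollaries 1 and 2.*** For constant $\alpha$, (8) reads $\delta=2c\alpha-B\alpha^2$, which gives Corollary 1.

For non-increasing $\alpha(\cdot)$ and an independent copy $\tau'$ of $\tau$, we have $(\tau-\tau')(\alpha(\tau)-\alpha(\tau'))\le0$. Taking expectations gives $\mathbf E[\tau\alpha]\le\bar\tau\,\mathbf E[\alpha]$. Together with $\mathbf E[\alpha]^2\le\mathbf E[\alpha^2]$, this yields $\delta\ge2c\,\mathbf E[\alpha]-B\,\mathbf E[\alpha^2]$. ∎

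***Proof of Corollary 3.*** Independence gives Assumption 2. The proof of (10) at time $t$ uses (4) only for that $t$ and for $s\le t$. The state $x_{s-i}$ is independent of $(\tau_s,\tau_t,F_s)$ for each $i\ge0$. So the hypothesis of (10) gives

$$\mathbf E\big[\|g_s\|^2\mid\tau_s=i,\ \tau_t=j\big]\le\sigma^2+L^2r_{s-i}^2\le\sigma^2+L^2r_0^2=M^2,$$

which is the required instance of (4). ∎

**Remark 1 (the reading used in [1]).** Suppose that (7) replaces (6), and that (5) is assumed only for $s=t$. Then (11) holds with $x_t$ in place of $v$. The bound (12) follows directly from the splitting used in [1]:

$$\langle x_t,g_t\rangle\ge cr^2-L\,\mathbf E_j\big[\|x_t\|\,\|x_t-v\|\big]\ge cr^2-LMajr.$$

The second inequality comes from conditioning on $x_t$ and applying Cauchy–Schwarz and (11). The rest of the proof is unchanged.

**Remark 2 (a condition on the mean staleness is not enough).** Take $f(x)=x^2/2$ on $\mathbb R$ with exact gradients and $x_0=1$. Let $\alpha(0)=1/4$ and $\alpha(j)=0$ for $j\ge1$. One fair coin decides whether all $\tau_t$ equal $1$ or the $\tau_t$ are i.i.d. uniform on $\{0,2\}$. Then $\mathbf E[\tau_s\mid\tau_t]=1=\bar\tau$ for $s<t$.

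The states stay in $[0,1]$, so Assumption 1 holds with $c=L=M=1$, and $\epsilon=1/4$ gives $\delta=1/16$. However, the state never moves with probability $1/2$, so $r_t^2\ge1/2>\epsilon$ for every $t$.
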